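# Maximizing Social Welfare via Full Disclosure in Linear-Quadratic Games: An Exact Criterion for Nonporous Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A designer who controls the signals in a linear-quadratic game may or may not do best by revealing the payoff state. Sezer, Khazaei and Eksin showed that full disclosure maximizes their social welfare objective when the prior is Gaussian, the interactions are homogeneous, and the covariance satisfies a trace inequality. We allow any quadratic objective, any payoff matrix with positive definite symmetric part, and any square-integrable prior under which each player's own state has nonsingular covariance. We prove that the linear matrix inequality arising from Gaussian duality is necessary and sufficient for optimality of full disclosure whenever the support of the prior is nonporous. This covers all priors with a density and many discrete ones. For such priors with nonsingular covariance, full disclosure maximizes the welfare objective above if and only if the payoff matrix is symmetric. Nonporosity is the exact boundary: for every porous prior the criterion fails to be necessary in some game, which uses vector actions if the state is multidimensional. For a common binary state, deciding optimality of full disclosure is coNP-hard.

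## 1 Introduction

An information designer commits to a rule for sending signals about an unknown state to the players of a game, who then play an equilibrium [2]. A regulator informing competing firms about costs and an operator informing the users of a network are typical examples. The simplest rule tells everyone the state, so it is useful to know exactly when nothing does better.

Sezer, Khazaei and Eksin [1] study this question in linear-quadratic-Gaussian (LQG) games with payoff matrix $H$ and state covariance $\Sigma$. Their main theorem [1, Theorem 1] states that full disclosure maximizes their social welfare objective if

$$H_{ii}=1,\qquad H_{ij}=h\in\left(-\tfrac1{n-1},1\right)\ \ (i\ne j),\qquad \operatorname{tr}\Sigma\ge 2\sum_{i\neq j}\Sigma_{ij}.$$

Two other works go further. Miyashita and Ui [3] characterize optimal information structures under Gaussian priors by semidefinite duality. Smolin and Yamashita [4] certify optimality under general priors by multipliers that may be nonlinear functions of the actions. With linear multipliers, both methods lead to a linear matrix inequality (LMI). It is sufficient for optimality of full disclosure under any prior, and necessary under nondegenerate Gaussian priors.

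In this note, we determine the priors for which the LMI is necessary. The answer depends only on the geometry of the support. A set is *porous* if every ball in its affine hull contains a point whose distance from the set is at least a fixed fraction of the radius.

**Contributions:** Throughout, $H+H^T$ is positive definite and the prior has finite second moments.

**1)** If the support is nonporous and each player's own state has nonsingular covariance, then the LMI is necessary and sufficient for every quadratic objective (Theorem 1).

**2)** For the objective of [1], symmetry of $H$ is sufficient under every prior. This elementary fact already contains [1, Theorem 1]. We show that symmetry is also necessary if the support is nonporous and $\Sigma$ is nonsingular, and we give an explicit test for a common nonporous state (Corollary 1). We also give a sharp bound on the loss due to asymmetry (Proposition 3).

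**3)** For every porous prior there is a game in which full disclosure is optimal although the LMI fails (Theorem 2). The game has scalar actions if the state is one-dimensional, and vector actions otherwise.

**4)** With scalar actions and a common binary state, deciding optimality of full disclosure is coNP-hard (Theorem 3).

**Other related literature:** Sufficiency of the LMI (Proposition 1) and its necessity for Gaussian priors (Lemma 1) are instances of the methods of [3, 4]. We prove them for completeness. To our knowledge, Theorem 1 beyond the Gaussian case and Theorems 2 and 3 are new.

For one receiver with a scalar action, Kolotilin, Corrao and Wolitzky [5] reduce persuasion to pooling pairs of states and derive conditions for full disclosure. For two receivers and finitely many states, Arieli, Babichenko and Sandomirskiy [6] exhibit nonlinear dual solutions. Dughmi and Xu [7] prove hardness results for receivers with binary actions. Our proofs use the standard splitting of a prior into posteriors [8], and the link between independent sets and copositive matrices [9, 10].

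### 1.1 Notation

We write $|\cdot|$ for the Euclidean and operator norms, and $\|X\|=(E|X|^2)^{1/2}$ for a random vector $X$. The Frobenius product is $A\bullet B=\operatorname{tr}(A^TB)$. Positive semidefiniteness and definiteness are written $A\succeq0$ and $A\succ0$. The all-ones vector is $\mathbf 1$.

## 2 Information Design in Linear-Quadratic Games

### 2.1 Linear-quadratic games

Player $i\in\{1,\dots,n\}$ has an action $a_i\in\mathbb R^{m_i}$, a payoff state $\gamma_i\in\mathbb R^{m_i}$, and the payoff

$$u_i(a,\gamma)=-a_i^TH_{ii}a_i-2\sum_{j\ne i}a_i^TH_{ij}a_j+2\gamma_i^Ta_i+d_i(a_{-i},\gamma),\tag{1}$$

where $H_{ii}$ is symmetric. Actions are *scalar* if all $m_i=1$, as in [1]. The state is *common* if all $\gamma_i$ are equal. Let $H=[H_{ij}]$, let $H_d$ be its block diagonal part, and put

$$S=\tfrac12(H+H^T),\qquad K=\tfrac12(H-H^T).$$

We always assume $S\succ0$, and denote its least eigenvalue by $\sigma$. The state $\gamma$ has a prior $\psi$ with finite second moments and covariance $\Sigma$.

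An *information structure* is any joint law of $\gamma$ and signals $\omega_1,\dots,\omega_n$ under which $\gamma$ has law $\psi$. A strategy of player $i$ is a square-integrable function of $\omega_i$. A strategy profile $a$ is a Bayesian Nash equilibrium (BNE) if

$$E[(Ha-\gamma)_i\mid\omega_i]=0\quad\text{for all }i.\tag{2}$$

Equivalently, $E[b^THa]=E[b^T\gamma]$ for every strategy profile $b$. The Lax–Milgram theorem therefore gives a unique BNE (cf. [11, 12]). If two states $\gamma,\gamma'$ on one probability space are paired with the same signals, then taking $b=a-a'$ shows that their equilibria satisfy

$$\sigma\|a-a'\|\le\|\gamma-\gamma'\|.\tag{3}$$

Under *full disclosure*, every player observes $\gamma$ and the BNE is $x=H^{-1}\gamma$. For a general information structure we write $e=a-x$. By (2), $Ee=0$.

### 2.2 Design objectives

The designer maximizes the expectation of

$$f(a,\gamma)=a^TF_1a+2a^TF_2\gamma,\tag{4}$$

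with $F_1$ symmetric. Terms that are linear in $a$, or depend only on $\gamma$, have the same expectation under all information structures. Thus (4) covers all quadratic objectives. Two of them are of particular interest:

$$f^W=-a^THa+2a^T\gamma,\qquad f^U=-a^T(2H-H_d)a+2a^T\gamma.\tag{5}$$

The first is the social welfare objective analyzed in [1], where its coefficient matrix is called $F^W$. It equals $\sum_iu_i$ when $\sum_id_i=a^T(H-H_d)a$. The second equals $\sum_iu_i$ when all $d_i$ vanish.

Let $C=F_1+F_2H$. The *gain* of an information structure over full disclosure is

$$\Delta=E[f(a,\gamma)-f(x,\gamma)]=E[e^TF_1e+2e^TCx].\tag{6}$$

Full disclosure is *optimal* if $\Delta\le0$ for every information structure. Replacing $\gamma$ by $c+s\gamma$ while keeping the signals replaces $e$ by $se$. Since $Ee=0$, this multiplies $\Delta$ by $s^2$.

### 2.3 Preliminaries: a sufficient condition

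The LMI asks for a block diagonal matrix $\Lambda$, with blocks $\Lambda_i\in\mathbb R^{m_i\times m_i}$, such that

$$(C-H^T\Lambda)H^{-1}\Sigma=0,\qquad H^T\Lambda+\Lambda^TH\succeq F_1.\tag{7}$$

**Proposition 1** (cf. [3, 4])**.** *If $\Lambda$ satisfies the equation in (7), then every information structure has*

$$\Delta=-E\big[e^T(H^T\Lambda+\Lambda^TH-F_1)e\big].\tag{8}$$

*In particular, full disclosure is optimal if (7) is feasible.*

*Proof.* Since $\Lambda_ia_i$ is a function of $\omega_i$, (2) gives $E[e^TH^T\Lambda(x+e)]=0$. Subtracting twice this quantity from (6) gives (8) plus the term $2E[e^T(C-H^T\Lambda)x]$. Almost surely $\gamma-E\gamma$ lies in the range of $\Sigma$, so $(C-H^T\Lambda)x$ is constant. The extra term vanishes because $Ee=0$. ∎

For $f^W$ we have $F_1=-S$ and $C=K$. In terms of the block diagonal matrix $D=I+2\Lambda$, condition (7) becomes

$$H^TDH^{-1}\Sigma=\Sigma,\qquad H^TD+D^TH\succeq0,\tag{9}$$

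and (8) becomes $\Delta=-E[(De)^THe]$.

## 3 Social Welfare Maximization

We first show that an improvement on full disclosure can be moved from one prior to another.

**Proposition 2.** *Fix $H$ and $f$. Let $\gamma'$ be a square-integrable state for which some signals have positive gain. If the support $T$ of $\psi$ satisfies*

$$\inf_{c,\ s>0}\ \big\|\operatorname{dist}\big(\gamma',(T-c)/s\big)\big\|=0,\tag{10}$$

*then full disclosure is not optimal under $\psi$. In particular, optimality of full disclosure depends on the prior only through its support.*

*Proof.* Let $\omega$ be the given signals. By (3) and (6), there is $\delta>0$ such that $\omega$ has positive gain for every state $\gamma''$ with $\|\gamma''-\gamma'\|<2\delta$. Here $\gamma''$ may be defined on an extension of the probability space.

Choose $c$ and $s$ for which the norm in (10) is less than $\delta$. Translations and dilations of the state preserve the sign of the gain, so we may assume $c=0$ and $s=1$. Take a dense sequence $t_1,t_2,\dots$ in $T$. By dominated convergence, for some $J$ the point $t(\gamma')$ nearest to $\gamma'$ among $t_1,\dots,t_J$ satisfies $\|t(\gamma')-\gamma'\|<\delta$.

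Let $B_j$ be the open ball of radius $\delta$ around $t_j$. It has positive $\psi$-measure because $t_j\in T$. On the event $t(\gamma')=t_j$, draw $\gamma''$ from $\psi(\cdot\mid B_j)$ using independent randomness. Then $\|\gamma''-\gamma'\|<2\delta$, so $(\gamma'',\omega)$ has a gain $\Delta''>0$.

Let $\psi''$ be the law of $\gamma''$, and put $p=\frac12\min_{j\le J}\psi(B_j)$. Then $p\psi''\le\psi$, so $\psi=p\psi''+(1-p)\psi_0$ for a probability measure $\psi_0$.

Define a joint law of the state and signals as follows. With probability $p$, it is the law of $(\gamma'',\omega)$. Otherwise, the state has law $\psi_0$ and is fully disclosed. All players are also told which case occurred. The state has marginal $\psi$, and playing the BNE of each case satisfies (2). The gain is $p\Delta''>0$.

Finally, (10) holds trivially when $\gamma'$ has support $T$, which gives the last assertion. ∎

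### 3.1 Nonporous priors

**Definition 1** (Porosity)**.** Let $T$ be a closed set whose affine hull $\mathbb A$ has positive dimension. It is *porous* if there is $\alpha>0$ such that, for all $c\in\mathbb A$ and all $r>0$, some $y\in\mathbb A$ satisfies $|y-c|\le r$ and $\operatorname{dist}(y,T)\ge\alpha r$. A prior is called porous or nonporous according to its support.

By the Lebesgue density theorem, a set of positive measure in $\mathbb A$ is nonporous. Hence every prior with a nonzero absolutely continuous part on $\mathbb A$ is nonporous. Large radii count in the definition, so the law of a vector of independent Poisson variables is also nonporous. Finite sets and the middle-third Cantor set are porous. Porosity is equivalent to having Assouad dimension less than $\dim\mathbb A$ [13], although we do not use this fact.

**Theorem 1.** *Assume that $\operatorname{var}(\gamma_i)\succ0$ for every $i$ and that $\psi$ is nonporous. For any quadratic objective (4), full disclosure is optimal among all information structures if and only if (7) is feasible.*

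*Proof.* See Appendix A. ∎

The matrix $\Sigma$ may be singular. With scalar actions, the variance assumption only says that no $\gamma_i$ is constant.

That assumption cannot simply be dropped. Take $H=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, a standard normal $\gamma_1$, and $\gamma_2=0$. Then $a_2=0$ in every BNE and full disclosure maximizes $f^W$, but the equation in (9) has no solution.

### 3.2 Individual and common payoff states

**Corollary 1.**

*(a) If $H$ is symmetric, then full disclosure maximizes $f^W$ under every prior.*

*(b) Let $\psi$ be nonporous with $\Sigma\succ0$. Then full disclosure maximizes $f^W$ if and only if $H=H^T$. It maximizes $f^U$ if and only if $H=H_d$.*

*(c) Let actions be scalar, and let the state be common, nonconstant and nonporous. Then full disclosure maximizes $f^W$ if and only if some diagonal matrix $D$ satisfies*

$$DH^{-1}\mathbf 1=H^{-T}\mathbf 1,\qquad DH+H^TD\succeq0.$$

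*Proof.* For (a), take $D=I$ in (9) and apply Proposition 1.

In (b), the equation in (9) reads $H^TD=H$. Its diagonal blocks give $D=I$, and so $H=H^T$. The converse is (a). For $f^U$ we have $C=H_d-H^T$, and the equation in (7) reads $H^T(I+\Lambda)=H_d$. Its diagonal blocks give $\Lambda=0$, and so $H=H_d$. Conversely, if $H=H_d$, then $f^U=f^W$ and (a) applies.

In (c), $\Sigma$ is a positive multiple of $\mathbf 1\mathbf 1^T$, so the stated condition is (9). ∎

Part (a) removes homogeneity, the trace inequality and normality from [1, Theorem 1]. Part (b) shows that the class of matrices cannot be enlarged when the prior is nonporous with nonsingular covariance. It also shows that the choice between $f^W$ and $f^U$ matters whenever players interact. For Gaussian network games, suboptimality of full disclosure for $f^U$ was found in [3].

If $H^{-1}\mathbf 1$ has no zero entry, then $D$ in (c) is determined by $H$. The criterion is then a single test of positive semidefiniteness.

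**Example (Asymmetric payoffs):** Let

$$H=\begin{bmatrix}1&\kappa\\-\kappa&1\end{bmatrix},\qquad\kappa\ge0,\tag{11}$$

with objective $f^W$ and a nonporous prior. If $\Sigma\succ0$, full disclosure is optimal only for $\kappa=0$.

Suppose instead that the state is common. No $D$ exists for $\kappa=1$. Otherwise $D=\operatorname{diag}(d,1/d)$ with $d=(1+\kappa)/(1-\kappa)$, and the test requires $d>0$ and $\kappa|d-1/d|\le2$. Hence full disclosure is optimal exactly when $\kappa\le1/\sqrt3$.

### 3.3 The loss due to asymmetry

The loss from full disclosure in asymmetric games is examined numerically in [1]. A standard identity for matrices with positive definite symmetric part (see [14]) gives a sharp bound. We center the state so that no disclosure has value zero, as in [1].

**Proposition 3.** *Let $E\gamma=0$ and $\kappa=|S^{-1/2}KS^{-1/2}|$. Under every prior and every information structure,*

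$$Ef^W(a,\gamma)\le(1+\kappa^2)\,Ef^W(x,\gamma).$$

*For every $\kappa\geq 0$, the factor is attained in a two-player game with scalar actions.*

*Proof.* Put $\tilde K=S^{-1/2}KS^{-1/2}$ and $y=S^{1/2}x$. Then $f^W(x,\gamma)=|y|^2$ and $S^{-1/2}\gamma=(I+\tilde K)y$. Completing the square and using skew-symmetry of $\tilde K$ gives

$$f^W(a,\gamma)\le\gamma^TS^{-1}\gamma=|y|^2+|\tilde Ky|^2\le(1+\kappa^2)|y|^2.$$

For equality, take (11) with independent, centered, nonconstant states, and let $\omega_i=\gamma_i$. The BNE is $a=\gamma$, with value $\|\gamma\|^2$. Full disclosure has value $\|\gamma\|^2/(1+\kappa^2)$. ∎

## 4 Welfare Maximization under Porous Priors

### 4.1 Nonporosity is necessary

Theorem 1 extends to no other prior, even if we consider only the objective $f^W$.

**Theorem 2.** *Let $\theta\in\mathbb R^k$ be square-integrable with nonsingular covariance. Consider all games (1), with any number of players and with vector actions allowed, in which $\gamma$ is a linear function of $\theta$ and $\operatorname{var}(\gamma_i)\succ0$ for all $i$. The following are equivalent.*

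*(i) The support of $\theta$ is nonporous.*

*(ii) In each of these games, full disclosure maximizes $f^W$ if and only if (9) is feasible.*

*For $k=1$, the equivalence also holds when (ii) is restricted to games with scalar actions and the common state $\theta$.*

*Proof.* See Appendix B. ∎

The proof rests on a property of Bayesian forecasts. If the errors of many forecasters of $\theta$ are nearly in arithmetic progression, then the forecasts must lie close to the support of $\theta$. A porous support has holes at every scale, so it rules out some patterns of errors that a Gaussian prior allows. We build a game in which only such patterns can improve welfare.

**Remark 1.** Porous priors can also violate Corollary 1(b) with scalar actions and any $n\ge2$. Let $H_0\succ0$ be symmetric. Let the support $T$ be finite, and suppose that distinct points of $H_0^{-1}T$ differ in every coordinate. For $H$ near $H_0$, piecewise linear interpolation gives $L$-Lipschitz functions $\lambda_i$ with $\lambda_i(x_i)=(H^{-T}Kx)_i$ on $H^{-1}T$, where $L\to0$ as $H\to H_0$. Write $\lambda(a)=(\lambda_i(a_i))_i$. By (2) and (6), for $f^W$,

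$$\Delta=2E\big[(He)^T(\lambda(x)-\lambda(a))\big]-E[e^TSe]\le(2L|H|-\sigma)\|e\|^2.$$

Thus full disclosure maximizes $f^W$ for every $H$ close to $H_0$, whether or not $H$ is symmetric.

### 4.2 Binary states

Unless P = NP, no criterion that can be checked in polynomial time covers all priors.

**Theorem 3.** *Let actions be scalar, and let the state be common and uniform on $\{0,1\}$. Given a rational matrix $H$ with $S\succ0$, it is coNP-hard to decide whether full disclosure maximizes $f^W$. This holds even if all entries of $H^{-1}\mathbf 1$ are positive.*

*Proof.* See Appendix C. ∎

For the same matrices and a common state uniform on $[0,1]$, Corollary 1(c) decides the question in polynomial time.

## 5 Conclusions

When each player's own state has nonsingular covariance, one LMI decides optimality of full disclosure for all nonporous priors. For the welfare objective of [1] and nonsingular $\Sigma$, it reduces to symmetry of the payoff matrix. Under every porous prior, full disclosure is optimal in some game in which it is suboptimal for the Gaussian prior with the same covariance. For multidimensional states, that game uses vector actions. We have not determined which porous multidimensional priors make the LMI necessary in all games with scalar actions.

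## Appendix

### A. Proof of Theorem 1

We begin with the Gaussian case, following the duality approach of [3].

**Lemma 1.** *Assume that $\operatorname{var}(\gamma_i)\succ0$ for all $i$ and that (7) is infeasible. Then there are a centered Gaussian state $\gamma'$ with values in $\operatorname{range}\Sigma$ and signals with positive gain for $\gamma'$.*

*Proof.* Write $\Sigma=RR^T$, where $R$ has $\operatorname{rank}\Sigma$ columns, and let $V=H^{-1}R$. The block $R_i$ of rows belonging to player $i$ has full row rank, because $R_iR_i^T=\operatorname{var}(\gamma_i)$.

For a matrix $Y$ of the same size as $V$ and a symmetric $Z\succ0$, let $\mathcal A(Y,Z)$ be the block diagonal part of $H(YV^T+Z)$, and put

$$\ell(Y,Z)=F_1\bullet Z+2(CV)\bullet Y.$$

We claim that some such pair has $\mathcal A=0$ and $\ell>0$.

Suppose not. Then the convex set of all pairs $(\mathcal A(Y,Z),t)$ with $t\le\ell(Y,Z)$ is disjoint from the ray $\{0\}\times(0,\infty)$. By separation, there is a nonzero pair $(\Lambda,\beta)$, with $\Lambda$ block diagonal, such that

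$$\beta t-2\Lambda\bullet\mathcal A(Y,Z)\le\beta s\qquad\text{whenever }t\le\ell(Y,Z)\text{ and }s>0.$$

Letting $t\to-\infty$ shows that $\beta\ge0$. Taking $t=\ell(Y,Z)$ and letting $s\to0$ gives

$$2\big[(\beta C-H^T\Lambda)V\big]\bullet Y+(\beta F_1-H^T\Lambda-\Lambda^TH)\bullet Z\le0$$

for all $Y$ and all $Z\succ0$. Hence

$$(\beta C-H^T\Lambda)V=0,\qquad H^T\Lambda+\Lambda^TH\succeq\beta F_1.$$

If $\beta>0$, then $\Lambda/\beta$ satisfies (7), a contradiction. If $\beta=0$, then $\Lambda V=0$, and the matrix $Q=H^T\Lambda+\Lambda^TH\succeq0$ satisfies $V^TQV=0$. It follows that $0=QV=\Lambda^TR$. Thus $\Lambda_i^TR_i=0$ for all $i$, and so $\Lambda=0$. This contradicts $(\Lambda,\beta)\ne0$ and proves the claim.

Take $(Y,Z)$ as in the claim. Since $Z\succ0$, for large $t$ there is a centered Gaussian vector $(e,\theta)$ with covariance

$$\begin{bmatrix}Z&Y\\Y^T&tI\end{bmatrix}.$$

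Set $\gamma'=R\theta$, $a=V\theta+e$ and $\omega_i=a_i$. Then $Ha-\gamma'=He$. The equation $\mathcal A(Y,Z)=0$ says that $(He)_i$ is uncorrelated with $a_i$. By joint normality, (2) holds, so $a$ is the BNE. By (6), its gain is $\ell(Y,Z)>0$. ∎

We now prove the theorem. Sufficiency is Proposition 1. For necessity, suppose that (7) is infeasible, and take $\gamma'$ from Lemma 1. The support $T$ of $\psi$ has affine hull $\mathbb A=E\gamma+\operatorname{range}\Sigma$.

Let $\alpha\in(0,1)$. Since $T$ is nonporous, there are $c\in\mathbb A$ and $r>0$ such that every point of $\mathbb A$ within distance $r$ of $c$ is within distance $\alpha r$ of $T$. Put $T_\alpha=(T-c)/(r\sqrt\alpha)$. Then

$$\operatorname{dist}(y,T_\alpha)\le\sqrt\alpha\qquad\text{for all }y\in\operatorname{range}\Sigma\text{ with }|y|\le1/\sqrt\alpha.$$

Therefore $\operatorname{dist}(\gamma',T_\alpha)\to0$ pointwise as $\alpha\to0$. Taking $y=0$ also shows that $\operatorname{dist}(\gamma',T_\alpha)\le|\gamma'|+1$. Dominated convergence gives (10). By Proposition 2, full disclosure is not optimal under $\psi$. ∎

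### B. Proof of Theorem 2

Let $b$ be the first standard basis vector of $\mathbb R^k$, and let $T$ be the support of $\theta$.

**Lemma 2** (Forecast errors)**.** *If $T$ is porous, there are an integer $n$, a vector $w=(w_1,\dots,w_n)\in(\mathbb R^k)^n$ with $\sum_iw_i=b$, and a number $\rho\in(0,1)$ with the following property. For any signals, the errors $\varepsilon_i=E[\theta\mid\omega_i]-\theta$ satisfy*

$$E(w^T\varepsilon)^2\le\rho\,|w|^2\,E|\varepsilon|^2.\tag{12}$$

*Proof.* Let $\alpha$ be a porosity constant of $T$. Let $U$ be a finite subset of the closed unit ball such that every point of the ball is within distance $\alpha/2$ of $U$. Porosity gives

$$\sum_{u\in U}\operatorname{dist}(y+\xi u,T)^2\ge\frac{\alpha^2\xi^2}{4}\qquad\text{for all }y\in\mathbb R^k,\ \xi\in\mathbb R.\tag{13}$$

Fix an integer $N>4|U|/\alpha^2$, where $|U|$ is the cardinality of $U$. Take one forecaster for each pair $(u,j)\in U\times\{1,\dots,N\}$, with $w_{u,j}=ju/N$. Add one more forecaster, whose vector is chosen so that $\sum_iw_i=b$.

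Suppose that (12) fails for every $\rho<1$. Decompose the errors orthogonally as $\varepsilon=\xi w+z$, where $\xi=w^T\varepsilon/|w|^2$. Then, for every $\delta>0$, there are signals with

$$\|\xi\|>0,\qquad\|z\|\le\delta\|\xi\|.$$

Let $\pi:\mathbb R^k\to T$ be a Borel nearest-point map and put $g(y)=y-\pi(y)$, so that $|g(y)|=\operatorname{dist}(y,T)$. Fix $u\in U$ and suppress it in the indices. Let $p_j=\theta+\varepsilon_j$ be the forecast of $(u,j)$, and put $p_0=\theta$ and $\varepsilon_0=z_0=0$. For $0\le j<N$,

$$|g(p_{j+1})|^2\le|p_{j+1}-\pi(p_j)|^2=|g(p_j)|^2+2g(p_j)^T(\varepsilon_{j+1}-\varepsilon_j)+|\varepsilon_{j+1}-\varepsilon_j|^2.\tag{14}$$

Consider the middle term. It vanishes for $j=0$, because $\theta\in T$ almost surely. For $j\ge1$,

$$\varepsilon_{j+1}-\varepsilon_j=\tfrac1j\varepsilon_j+z_{j+1}-\big(1+\tfrac1j\big)z_j.$$

We have $|g(p_j)|\le|\varepsilon_j|$, and hence $\|g(p_j)\|\le(1+\delta)\|\xi\|$. Moreover, $g(p_j)$ is a function of that forecaster's signal, so $E[g(p_j)^T\varepsilon_j]=0$. By the Cauchy–Schwarz inequality, the middle term of (14) has expectation at most $6\delta(1+\delta)\|\xi\|^2$.

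The last term of (14) has expectation at most $(1/N+2\delta)^2\|\xi\|^2$. Summing over $j$ gives

$$\|g(p_N)\|^2\le c_\delta\|\xi\|^2,\qquad c_\delta=N\big[6\delta(1+\delta)+(1/N+2\delta)^2\big].$$

Since $p_N=\theta+\xi u+z_N$, it follows that

$$\|\operatorname{dist}(\theta+\xi u,T)\|\le(\sqrt{c_\delta}+\delta)\|\xi\|.$$

Square this inequality, sum over $u\in U$, and use (13). This gives $\alpha^2/4\le|U|(\sqrt{c_\delta}+\delta)^2$. As $\delta\to0$, the right side tends to $|U|/N<\alpha^2/4$, a contradiction. ∎

*(i) implies (ii).* Let $\gamma=R\theta$. The map $R$ sends each ball of radius $r$ onto a set containing a ball of $\operatorname{range}R$ whose radius is a fixed multiple of $r$. It expands distances by at most the factor $|R|$. Hence the support of $\gamma$, which is the closure of $RT$, is nonporous. Theorem 1 applies.

*(ii) implies (i).* Suppose that $T$ is porous, and take $n,w,\rho$ from Lemma 2. Fix $\tau\in(1,1/\rho)$. For $\beta\in(0,1)$ put

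$$\eta=\frac{\beta^2|w|^2}{4\tau(1-\beta)}.$$

Choose $\beta$ so close to $1$ that

$$\tau(1-\beta)<1,\qquad\frac{|w|}{\eta}<\min\{1-\tau\rho,\ \tau-1\}.\tag{15}$$

Players $1,\dots,n$ have actions in $\mathbb R^k$ and states $\gamma_i=\theta$. An additional player $0$ has a scalar action and the state $\gamma_0=b^T\theta$. Set

$$H_{ii}=I,\qquad H_{0i}=\beta w_i^T\quad(1\le i\le n),\qquad H_{00}=\eta,$$

and let all other blocks vanish. The first inequality in (15) says that $\beta^2|w|^2<4\eta$, so $S\succ0$. For $k=1$, actions are scalar and the state is common.

Under full disclosure, $x_i=\theta$ for $i\ge1$ and $x_0=(1-\beta)b^T\theta/\eta$. The equation in (9) says that $H^TD(x-Ex)=\gamma-E\gamma$ almost surely. Since $\operatorname{var}(\theta)\succ0$, its unique block diagonal solution is

$$D_0=\frac1{1-\beta},\qquad D_i=I-\frac\beta\eta w_ib^T.$$

Write $e=(e_0,\varepsilon)$ with $\varepsilon\in(\mathbb R^k)^n$, and let $q(e)=(De)^THe$. Then

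$$q(e_0,\varepsilon)=|\varepsilon|^2+r(\varepsilon)+\frac{\eta e_0^2+\beta e_0\,w^T\varepsilon}{1-\beta},\qquad r(\varepsilon)=-\frac\beta\eta\sum_{i=1}^n(b^T\varepsilon_i)(w_i^T\varepsilon_i).$$

Here $|r(\varepsilon)|\le(|w|/\eta)|\varepsilon|^2$. Minimizing over $e_0$ gives

$$\min_{e_0}q(e_0,\varepsilon)=|\varepsilon|^2+r(\varepsilon)-\tau\frac{(w^T\varepsilon)^2}{|w|^2}.\tag{16}$$

At $\varepsilon=w$, this is at most $(1+|w|/\eta-\tau)|w|^2$, which is negative by (15). Hence (9) is infeasible.

On the other hand, in every BNE each player $i\ge1$ plays $E[\theta\mid\omega_i]$, so $\varepsilon$ satisfies (12). Identity (8) requires only the equation in (9). Together with (16) and (15), it gives

$$\Delta=-Eq(e)\le-\Big(1-\frac{|w|}{\eta}-\tau\rho\Big)E|\varepsilon|^2\le0.$$

Thus full disclosure is optimal, and (ii) fails. ∎

### C. Proof of Theorem 3

We first represent a quadratic form in forecast errors as the welfare loss of a game. Let

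$$\Phi(y,z)=\sum_i\varphi_iy_i^2+\sum_j\chi_jz_j^2+\sum_{i,j}c_{ji}z_jy_i,$$

where $i$ ranges over a set of *upstream* players and $j$ over a disjoint set of *downstream* players. Put $s_i=\varphi_i+\sum_jc_{ji}$ and $t_j=\chi_j+\sum_ic_{ji}$. Suppose that

$$s_i>0,\qquad t_j>0,\qquad\sum_{i,j}\frac{c_{ji}^2}{s_it_j}<4.\tag{17}$$

Define $H_{ii}=1/s_i$, $H_{jj}=1/t_j$ and $H_{ji}=c_{ji}/(s_it_j)$, with all other entries zero. Substituting $a_i=\sqrt{s_i}\,y_i$ and $a_j=\sqrt{t_j}\,z_j$ gives

$$a^THa=|y|^2+|z|^2+\sum_{i,j}\frac{c_{ji}}{\sqrt{s_it_j}}z_jy_i.$$

By (17) and the Cauchy–Schwarz inequality, $S\succ0$.

Let $\theta$ be the common state. For any signals, put $p_i=E[\theta\mid\omega_i]$ and $q_j=E[\theta\mid\omega_j]$. The BNE is

$$a_i=s_ip_i,\qquad a_j=E\Big[t_j\theta-\sum_ic_{ji}p_i\,\Big|\,\omega_j\Big].$$

In particular, the entries of $H^{-1}\mathbf 1$ are the numbers $s_i$ and $\chi_j$. By (2), $E[a^THa]=E[a^T\gamma]$, so

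$$Ef^W=E[a^T\gamma]=\sum_is_iE[\theta p_i]+\sum_jt_jE[\theta q_j]-\sum_{i,j}c_{ji}E[p_iq_j].$$

Now let $y_i=p_i-\theta$ and $z_j=q_j-\theta$. Each forecast is orthogonal to its own error. Hence

$$E[\theta p_i]=E\theta^2-Ey_i^2,\qquad E[\theta q_j]=E\theta^2-Ez_j^2,$$

$$E[p_iq_j]=E\theta^2-Ey_i^2-Ez_j^2+E[y_iz_j].$$

Substituting these and subtracting the value of full disclosure gives

$$\Delta=-E\Phi(y,z).\tag{18}$$

Next we give the reduction. Take a graph with $\nu$ vertices and adjacency matrix $A$, and an integer $r$ with $1\le r\le\nu$. It is coNP-complete to decide whether its independence number $\iota$ is at most $r$. The Motzkin–Straus theorem [9] states that the minimum of $v^T(I+A)v$ over $v\ge0$ with $\mathbf 1^Tv=1$ equals $1/\iota$. Put

$$B=r(I+A)-\mathbf 1\mathbf 1^T+\tfrac12I,\qquad M=\nu^4,\qquad P=10\nu M.$$

The entries of $B$ are at most $\nu$ in absolute value, so $|B|\le\nu^2$.

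Each of the two groups has one player per vertex and one extra player labelled $0$. Write $y=(y_0,\bar y)$ and $z=(z_0,\bar z)$, and take

$$\Phi(y,z)=M|\bar y-\bar z|^2+\bar z^TB\bar y+P\big(y_0\mathbf 1^T\bar z+z_0\mathbf 1^T\bar y\big)+P^3(y_0^2+z_0^2).$$

For vertex players, $|c_{ji}|\le3M$ and $s_i,t_j\ge P-2M\ge8\nu M$. Also $s_0,t_0\ge P^3$. The sum in (17) is therefore at most $9/64+1/(4PM)<4$. All $\chi_j$ are positive. We thus obtain in polynomial time a rational matrix $H$ with $S\succ0$ and with all entries of $H^{-1}\mathbf 1$ positive.

Suppose that $\iota\le r$. The Motzkin–Straus theorem gives $\bar y^TB\bar y\ge|\bar y|^2/2$ for $\bar y\ge0$. Hence, for $y,z\ge0$,

$$\Phi(y,z)\ge\nu^4|\bar y-\bar z|^2-\nu^2|\bar y-\bar z|\,|\bar y|+\tfrac12|\bar y|^2\ge0.$$

All forecast errors are nonnegative when $\theta=0$, and all are nonpositive when $\theta=1$. Since $\Phi$ is even, (18) gives $\Delta\le0$ for every information structure.

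Suppose instead that there is an independent set of size $r+1$, with indicator vector $v$. Give no information to the upstream and downstream players of its vertices, and reveal $\theta$ to everyone else. Then $y_0=z_0=0$ and $\bar y=\bar z=(\frac12-\theta)v$. By (18),

$$\Delta=-\tfrac14v^TBv=\frac{r+1}{8}>0.$$

Thus full disclosure is optimal if and only if $\iota\le r$. ∎
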